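# Short proofs for online routing and searching on graphs with blocked edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team must find a target hidden at one of $\lambda$ candidate vertices of an undirected graph with $k$ unknown blocked edges, paying for both travel and searches. Shiri and Tozan (2022) proved that the optimal deterministic competitive ratio is $2(k+\lambda)-1$, and that the optimal randomized ratio without blockages is $\lambda$. We give a short, self-contained proof of this theorem. The randomized upper bound, previously its hardest part, reduces to one line: the team multiplies each candidate's cost by an independent uniform number and visits the candidates in order of these products. One counting argument gives both lower bounds. We also show that, with blockages, the optimal randomized ratio lies between $k+\lambda$ and $2k+\lambda$. All randomized bounds are against an oblivious adversary.

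**Keywords** Competitive analysis · Online blocked edges · Searching · Randomized algorithms

## 1 Introduction

A rescue team may have to set out before it knows where it is needed or which roads are usable. Shiri and Tozan (2022) modeled this situation as the *Online Routing and Searching Problem with $k$ blocked edges* ($k$-ORSP).

The team knows a finite undirected graph $G=(V,E)$ with non-negative edge costs, a source $v_s$, and a set $V^t=\{v_1,\dots,v_\lambda\}\subseteq V\setminus\{v_s\}$ of *candidates*. Searching a candidate $v$ has a known cost $s_v\ge0$. The target vertex $v_*\in V^t$ is hidden, as is a set $B\subseteq E$ of $k$ impassable edges such that $G-B$ is connected. The team learns that an edge is blocked on reaching one of its ends. It starts at $v_s$ and pays for all travel and searches until it has searched $v_*$. The case $k=0$ is called the ORSP.

The *operational cost* of a candidate $v$ is
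$$o_v=\operatorname{dist}_{G-B}(v_s,v)+s_v ,$$
so the offline optimum is $o_*=o_{v_*}$. A solution is *$\rho$-competitive* if its expected cost is at most $\rho\,o_*$ on every instance with the given $k$ and $\lambda$. The adversary is oblivious: the instance is fixed before any random choice. The main result of Shiri and Tozan is the following.

**Theorem 1.1** *Let $k\ge0$ and $\lambda\ge1$.*

*(a) The optimal competitive ratio of deterministic solutions for the $k$-ORSP is $2(k+\lambda)-1$.*

*(b) The optimal competitive ratio of randomized solutions for the ORSP is $\lambda$.*

Secs. 1.1 and 1.2 describe earlier work and our contributions. The whole proof of Theorem 1.1 is in Secs. 2, 3.1 and 3.2. Secs. 3.3 and 3.4 contain further results that this proof does not need. Sec. 4 collects the bounds and Sec. 5 concludes.

### 1.1 Previous studies

#### 1.1.1 Online routing problems with blockages

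With one candidate and no search cost, the $k$-ORSP is the $k$-Canadian Traveler Problem, which goes back to Papadimitriou and Yannakakis (1991). Westphal (2008) showed that returning to the source after each blockage gives the optimal deterministic ratio $2k+1$, and proved a randomized lower bound of $k+1$. For disjoint paths, Bender and Westphal (2015) introduced a distribution on paths of "similar costs". Their strategy was later amended by Shiri and Salman (2019b).

Shiri and Tozan (2022) proved the upper bound in Theorem 1.1(a) with the *Lowest-Cost-Search* (LCS) algorithm, and the one in (b) with the *Similar-Costs-Search* (SCS) algorithm. Their analysis of the SCS is a two-case induction on $\lambda$. One case imports a polyhedral lemma of Bender and Westphal (2015), and the other an inequality of Shiri and Salman (2019a). They also asked for a randomized solution for the $k$-ORSP with ratio below $2(k+\lambda)-1$.

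#### 1.1.2 Online searching problems

The closest result in search theory is due to Angelopoulos et al. (2019), who showed that the randomized expanding search ratio of a weighted star with $n$ edges is at most $(n+1)/2$. Applied to edge lengths $o_v$, with return journeys added, this also gives the upper bound in Theorem 1.1(b). They derive it from an exact formula for the value of the search game, and also from an inductively constructed strategy. Condon et al. (2009) solved a corresponding ordering game by a flow algorithm.

Our random devices have precedents. Ranking items by scaled uniform numbers is the basis of sequential Poisson sampling (Ohlsson 1998). Randomly shifted geometric scales are standard in linear search (e.g., Kao et al. 1996). Angelopoulos et al. (2019) and Angelopoulos and Lidbetter (2020) search random distance levels, each in a fixed order or its reverse. We adapt that idea in Sec. 3.3.

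### 1.2 Our contributions

Our main contribution is the proof of the randomized upper bound (Theorem 3.1). It compares each wrong candidate with the target alone, and needs no induction, grouping of costs or imported lemma. We have not found this argument in the literature. Both lower bounds follow from a single count on a graph of Shiri and Tozan (Lemma 2.1). Their deterministic upper bound was already elementary, and we only shorten its proof (Theorem 2.1).

With blockages, we narrow their randomized bounds from $\max\{\lambda,k+1\}$ and $2(k+\lambda)-1$ to $k+\lambda$ and $2k+\lambda$ (Corollary 3.1 and Theorem 3.2). This answers their question for every $\lambda\ge2$. Since Theorem 3.1 replaces the SCS by another algorithm, we also recover both of their guarantees for the SCS itself in one direct argument (Theorem 3.3).

## 2 Deterministic online solutions

### 2.1 Lower bounds

We use the lower-bound graph of Shiri and Tozan, with its small costs set to zero. For $1\le j\le\lambda$ and $1\le i\le k+1$, a *junction* $u_{ji}$ is joined to $v_s$ by an edge of cost $1$ and to $v_j$ by an edge of cost $0$. Searches are free. *Branch $j$* consists of $v_j$ and its junctions.

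In *instance $(j,i)$*, the target is $v_j$, and the blockages are the $k$ edges at $v_j$ other than $u_{ji}v_j$. In each instance $G-B$ is connected and $o_*=1$.

**Lemma 2.1** *Over these $\lambda(k+1)$ instances, every deterministic solution has maximum cost at least $2(k+\lambda)-1$ and average cost at least $k+\lambda$.*

*Proof* We may assume that the solution always finds the target. In instance $(j,i)$, let $a$ be the number of branches entered before branch $j$, and let $b$ be the number of junctions of branch $j$ visited before $u_{ji}$. Each of these requires its own round trip from $v_s$, so the cost is at least $2(a+b)+1$.

Runs with targets $v_j\ne v_{j'}$ agree until the team first enters branch $j$ or $j'$, so their values of $a$ differ. Runs on $(j,i)$ and $(j,i')$ with $i\neq i'$ agree until it first reaches $u_{ji}$ or $u_{ji'}$, so their values of $b$ differ. Hence $(a,b)$ takes each of the $\lambda(k+1)$ values in $\{0,\dots,\lambda-1\}\times\{0,\dots,k\}$ exactly once. On this set, $2(a+b)+1$ has maximum $2(k+\lambda)-1$ and average $k+\lambda$. □

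### 2.2 Optimal deterministic solution for the $k$-ORSP and the ORSP

All solutions below proceed by trips from the source, and none needs to know $k$.

**Definition 2.1** Let $F\subseteq B$ be the set of recorded blockages, initially empty. The current *estimate* of a candidate $v$ is
$$c_v=\operatorname{dist}_{G-F}(v_s,v)+s_v\le o_v .$$
A *trip* to an unsearched candidate $v$ follows a shortest path from $v_s$ to $v$ in $G-F$. If the next edge is blocked, the team adds it to $F$ and retraces its steps. If the team reaches $v$, it searches $v$, and retraces its steps unless $v=v_*$.

A failed trip to $v$ costs at most $2c_v$. A trip that reaches $v$ has used a path of $G-B$, so then $c_v=o_v$. In particular, the successful trip costs $o_*$.

The LCS always makes a trip to an unsearched candidate of least estimate.

**Theorem 2.1** *The LCS is $(2(k+\lambda)-1)$-competitive for the $k$-ORSP.*

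*Proof* The target remains available until the end, so each chosen $v$ has $c_v\le c_{v_*}\le o_*$. Each failed trip eliminates one of the $k$ blockages or one of the $\lambda-1$ wrong candidates. The total cost is therefore at most $2(k+\lambda-1)o_*+o_*$. □

Lemma 2.1 and Theorem 2.1 prove Theorem 1.1(a).

## 3 Randomized online solutions

### 3.1 Lower bounds

**Corollary 3.1** *Every randomized solution for the $k$-ORSP has competitive ratio at least $k+\lambda$.*

*Proof* By Lemma 2.1, the average cost over the instances $(j,i)$ is at least $k+\lambda$ for every outcome of the random choices. Hence some instance has expected cost at least $k+\lambda$, while $o_*=1$. □

### 3.2 Optimal randomized solution for the ORSP

When $k=0$, the operational costs are known from the start.

> **Algorithm 1.** For each candidate $v$, draw an independent uniform number $U_v\in[0,1]$. Make trips to the candidates in non-decreasing order of $U_v\,o_v$ until the target is found.

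**Theorem 3.1** *Algorithm 1 is $\lambda$-competitive for the ORSP.*

*Proof* A trip to a wrong candidate $v$ costs at most $2o_v$. If $o_v>0$, conditioning on $U_{v_*}$ shows that this trip is made with probability at most
$$\Pr\Big[U_v\le U_{v_*}\frac{o_*}{o_v}\Big]\le \mathbb E[U_{v_*}]\,\frac{o_*}{o_v}=\frac{o_*}{2o_v}.$$
So each of the $\lambda-1$ wrong candidates costs at most $o_*$ in expectation, and the successful trip costs $o_*$. □

Together with Corollary 3.1 for $k=0$, this completes the proof of Theorem 1.1.

### 3.3 Randomized solution for the $k$-ORSP

To handle blockages, we run the LCS on randomly rounded estimates.

> **Algorithm 2.** Draw one uniform number $U\in[0,1)$. Define the *level* of $x>0$ as $\ell(x)=\lfloor U+\ln x\rfloor$, and put $\ell(0)=-\infty$. With one independent fair coin, select the order $v_1,\dots,v_\lambda$ or its reverse. Until the target is found, make a trip to the unsearched candidate with least $\ell(c_v)$, breaking ties by the selected order.

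**Lemma 3.1** *For $x>0$ and $y\ge0$,*
$$\Pr[\ell(x)\le\ell(y)]+\Pr[\ell(x)<\ell(y)]\le y/x .$$

*Proof* For $y=0$ both probabilities vanish. Otherwise let $\delta=\ln(y/x)$, and let $W$ be the fractional part of $U+\ln x$. Then $W$ is uniform on $[0,1)$ and $\ell(y)-\ell(x)=\lfloor W+\delta\rfloor$. The two probabilities are thus $\Pr[W\ge-\delta]$ and $\Pr[W-1\ge-\delta]$. Their sum is the length of $[-1,1)\cap[-\delta,\infty)$, which is at most $\max\{0,1+\delta\}\le\exp(\delta)=y/x$. □

**Theorem 3.2** *Algorithm 2 is $(2k+\lambda)$-competitive for the $k$-ORSP.*

*Proof* The destination $v$ of every trip satisfies
$$\ell(c_v)\le\ell(c_{v_*})\le\ell(o_*),\tag{1}$$
and the first inequality is strict if $v_*$ precedes $v$ in the selected order. Charge each failed trip to the wrong candidate or blockage that it eliminates. Each of these is charged at most once, and we may ignore charges of zero.

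*Wrong candidates.* A trip that searches $v\ne v_*$ has $c_v=o_v$ and costs at most $2o_v$. The coin puts $v_*$ before $v$ with probability $1/2$. By (1) and Lemma 3.1, such a trip occurs with probability at most
$$\tfrac12\Pr[\ell(o_v)\le\ell(o_*)]+\tfrac12\Pr[\ell(o_v)<\ell(o_*)]\le\frac{o_*}{2o_v}.$$
The expected charge to $v$ is at most $o_*$.

*Blockages.* For $e\in B$, let $x_e$ be the distance in $G-B$ from $v_s$ to the nearer end of $e$. This number is not random. Suppose that $e$ stops a trip to $v$ after a distance $x$. The planned path is shortest in $G-F$, so both ends of $e$ are at distance at least $x$ from $v_s$ in $G-F$, and hence in $G-B$. The part already traveled is unblocked, so $x=x_e$.

The trip therefore costs $2x_e$. Since $x_e\le c_v$, (1) gives $\ell(x_e)\le\ell(o_*)$, an event of probability at most $o_*/x_e$ by Lemma 3.1. The expected charge to $e$ is at most $2o_*$.

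Including the successful trip, the expected cost is at most $(\lambda-1)o_*+2k\,o_*+o_*$. □

### 3.4 A direct analysis of the SCS

The SCS divides by the estimates, so in this subsection they are assumed positive. A list of candidates has the *similar costs feature* if none of its estimates exceeds twice their mean.

Before each trip, sort the unsearched candidates by non-decreasing estimate. Let $L$ be a non-empty initial segment that has the feature and would lose it if the next candidate, when there is one, were appended. Shiri and Tozan leave the choice of list implicit, and this is how we read it. Let $\eta=|L|$, and let $m$ be the mean estimate on $L$. The SCS makes a trip to $v\in L$ with probability
$$p_v=\frac1Z\Big(\frac{2m}{c_v}-1\Big),\qquad Z=\sum_{w\in L}\Big(\frac{2m}{c_w}-1\Big).$$
This is the Bender–Westphal distribution, written in terms of $m$. Put $p_v=0$ outside $L$.

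Inequality (2) below merges and reproves the two lemmas imported by Shiri and Tozan. A count then replaces their induction.

**Theorem 3.3** *With positive estimates and lists chosen as above, the SCS is $(k(\lambda+1)+\lambda)$-competitive for the $k$-ORSP.*

*Proof* Consider a moment with $n$ unsearched candidates. The first estimate $c$ outside $L$, if any, satisfies $(\eta+1)c>2(\eta m+c)$, so $c>2m$. Hence every unsearched $v$ satisfies
$$2m\le c_v(1+Zp_v),$$
with equality on $L$. Summing over $L$ gives $\sum_v p_vc_v=\eta m/Z$. The arithmetic–harmonic mean inequality gives $Z\ge\eta$. Applying the displayed inequality to $v_*$, we obtain
$$\sum_v p_v\,2c_v=\frac{\eta}{Z}\,2m\le\Big(\frac\eta Z+\eta\,p_{v_*}\Big)c_{v_*}\le(1+n\,p_{v_*})\,o_* .\tag{2}$$

Bill each trip to $v$ at $2c_v$. Give it an allowance of $o_*$, plus $n\,o_*$ if $v=v_*$. By (2), its expected bill given the past is at most its expected allowance. There are at most $k+\lambda$ trips, so the expected totals obey the same inequality.

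Blocked trips receive at most $k(\lambda+1)o_*$ in all. If $r$ wrong candidates are searched, those trips receive $r\,o_*$ and the successful trip receives $(1+\lambda-r)o_*$. The total allowance is therefore at most $(k+1)(\lambda+1)o_*$. Every bill covers its trip, and the last exceeds the true cost by $o_*$. Subtracting this excess gives the bound. □

For $k=0$ this is Theorem 3.2 of Shiri and Tozan. It also implies their Theorem 3.1, whose bound is $(k+\lambda-1)(\lambda+1)+1=k(\lambda+1)+\lambda^2$.

## 4 Summary of competitive analysis results

Table 1 lists the bounds on the optimal competitive ratio. Every entry in the last column is proved above without using a cited result.

**Table 1** Bounds on the optimal competitive ratio

| Problem | Solution type | Shiri and Tozan (2022) | This paper |
|---|---|---|---|
| ORSP | Deterministic | $2\lambda-1$ | $2\lambda-1$ |
| ORSP | Randomized | $\lambda$ | $\lambda$ |
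| $k$-ORSP | Deterministic | $2(k+\lambda)-1$ | $2(k+\lambda)-1$ |
| $k$-ORSP | Randomized | $[\max\{\lambda,k+1\},\ 2(k+\lambda)-1]$ | $[k+\lambda,\ 2k+\lambda]$ |

## 5 Conclusions and future research

Both upper bounds in Theorem 1.1 come from pricing each possible failure separately. Under the LCS, a wrong candidate or a blockage costs at most twice the offline optimum. Randomization halves the price of a wrong candidate, and Algorithm 2 does so without raising the price of a blockage.

We have not determined the optimal randomized ratio for $k\ge1$. The remaining gap is $k$, independent of $\lambda$. Closing it for all $\lambda$ would in particular settle the randomized $k$-Canadian Traveler Problem on general graphs.
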